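\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pseudo}{\tilde{\E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[The Lov\'asz Theta Function of Random Regular Graphs: A Short Proof]{The Lov\'asz Theta Function of Random Regular Graphs: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banks, Kleinberg, and Moore located the Lov\'asz function $\vartheta(\overline{G_{n,d}})$ of a random regular graph in an interval of width one, showing that it cannot refute $k$-colorability below the Kesten-Stigum threshold. We give a short proof of their theorem. For the upper bound we delete the edges of the short cycles, write down a vector coloring of what remains, and restore those edges with one matrix formula. No orthogonal polynomials or concentration inequalities are needed, and the result is sharper: $\vartheta(\overline{G_{n,d}})$ converges in probability to $1+d/(2\sqrt{d-1})$ for every $d \ge 15$. The lower bound was previously deduced from Friedman's eigenvalue theorem. We show that a first moment calculation also suffices, so that the whole theorem has an elementary proof.
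\end{abstract}

\section{Introduction}

A random constraint satisfaction problem with many constraints is very unlikely to have a solution. Knowing this does not help us certify that the instance in front of us has none, and for many problems there is a wide range of densities where solutions are absent but no efficient refutation is known. How far does this range extend? One way to approach the question is to fix a strong refutation algorithm and find the exact point where it starts to work.

Graph coloring is a good test case. Let $G_{n,d}$ be a uniformly random simple $d$-regular graph on $n$ vertices, where $d$ is fixed and $dn$ is even. An event holds \emph{with high probability} if its probability tends to $1$ as $n \to \infty$. For large $k$, the graph $G_{n,d}$ stops being $k$-colorable when $d$ is about $2k \ln k$~\cite{ceh}. Predictions from statistical physics~\cite{decelle} suggest, however, that efficient refutation is impossible below the \emph{Kesten-Stigum threshold}
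\[
d_{\mathrm{KS}} = (k-1)^2+1 \, .
\]
The Lov\'asz function $\vartheta(\overline{G})$~\cite{lovasz} is a semidefinite relaxation of the chromatic number of $G$, so it refutes $k$-colorability when it exceeds $k$. Put
\[
\kappa_d = 1 + \frac{d}{2\sqrt{d-1}} \, .
\]
The main theorem of Banks, Kleinberg, and Moore~\cite[Theorem 1]{bkm} says that for each $\eps>0$, with high probability
\begin{equation}
\label{eq:bkm}
\kappa_d - \eps \le \vartheta(\overline{G_{n,d}}) \le \kappa_d + 1 + \eps \, ,
\end{equation}
and that this refutation fails when $k > \kappa_d+1$ or $d < d_{\mathrm{KS}}$. Our aim is to prove this as simply as we can.

\medskip
\textbf{Main results.} The simpler argument gives a stronger statement.

\begin{theorem}
\label{thm:main}
Fix $d \ge 2$ and $\eps > 0$. With high probability,
\[
\kappa_d - \eps \le \vartheta(\overline{G_{n,d}}) \le \max\{ 3 ,\, \kappa_d + \eps \} \, .
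\]
Hence if $k \ge 3$ and $k > \kappa_d$, then with high probability the Lov\'asz function does not refute $k$-colorability. This covers every $k > \kappa_d+1$, and every $k$ for which $d < d_{\mathrm{KS}}$.
\end{theorem}

\noindent
Since $\kappa_d \ge 2$, this implies~\eqref{eq:bkm}. When $d \ge 15$ we have $\kappa_d > 3$, and the two bounds meet. For smaller $d$ the constant $3$ cannot be lowered, because $G_{n,d}$ contains a triangle with probability bounded away from zero~\cite{wormald}.

The application to community detection in~\cite[Theorem 2]{bkm} improves in the same way. Call a partition of the vertices into $k$ groups \emph{good} if the edges inside groups make up a fraction $\tau/k$ of all edges.

\begin{corollary}
\label{cor:sos}
Fix $d,k \ge 2$ and $\tau < 1$, and put $\kappa = (k-\tau)/(1-\tau)$. If $\kappa \ge 3$ and $\kappa > \kappa_d$, then with high probability there is no degree-two sum-of-squares refutation of a good partition of $G_{n,d}$, nor, when $\tau=0$, of a $k$-coloring.
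\end{corollary}

Sections~\ref{sec:theta} and~\ref{sec:construction} prove Theorem~\ref{thm:main} if, like~\cite{bkm}, we allow Friedman's theorem~\cite{friedman} as an input to the lower bound. Appendix~\ref{app:lower} removes that input. The only fact about random graphs then left unproved is the basic property of the configuration model stated in Section~\ref{sec:background}.

\medskip
\textbf{Related work.}
The upper bound in~\cite{bkm} has two stages. The first treats regular graphs of large girth, using orthogonal polynomials and Gaussian quadrature. Since $G_{n,d}$ has large girth only with constant probability, a second stage is needed, modeled on~\cite{luczak,am}. A martingale inequality confines the violated constraints to a small set. This set is grown until its boundary is independent, shown to be $3$-colorable, and glued back in at the price of one extra color. (In the arXiv version this stage assumes a starting value of at least $3$, so for $d \le 14$ it yields only the bound $4$.)

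The closest later work is by Banks and Trevisan~\cite{bt}, who replaced the first stage with explicit vectors and extended it to irregular graphs. The vectors in Section~\ref{sec:construction} are the regular case of theirs. Similar vectors appear in the proof of the Alon-Boppana bound~\cite{nilli} and in work on Gaussian waves and cuts~\cite{cghv,lyons,ms,fm,tpm}. Banks and Trevisan retain the second stage, and with it the extra color. Our contribution to the upper bound is to replace that whole stage by formula~\eqref{eq:restore} below.

The lower bounds in~\cite{bkm,bt} rest on deep theorems about extreme eigenvalues. Friedman's theorem now has shorter proofs~\cite{bordenave,cgtv}, but we need less than it provides, since our test matrices have constant diagonal. In Appendix~\ref{app:lower} we compare a Gaussian integral with its average over the graph. This is in the spirit of the annealed spherical integrals of Guionnet and Husson~\cite{gh}, and of the entropy methods of Austin~\cite{austin} and of Backhausz and Szegedy~\cite{bs}; the latter take the bound $2\sqrt{d-1}$ from Friedman. The quadratic form in our integral is the Bethe Hessian, which serves as a dual witness in~\cite{fm,bt}.

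\section{Vector Colorings and the Lov\'asz $\vartheta$ Function}
\label{sec:theta}

Throughout, $q = d-1$ and $A$ is the adjacency matrix of $G_{n,d}$. For matrices we write $\ip{X}{Y} = \sum_{i,j} X_{ij} Y_{ij}$ and $\|X\|_F^2 = \ip{X}{X}$, and $\|X\|$ denotes the operator norm.

\subsection{Background on random regular graphs}
\label{sec:background}

In the \emph{configuration model} we list $d$ copies of each vertex in a uniformly random order $i_1,\ldots,i_{dn}$, and take $(i_1,i_2), (i_3,i_4), \ldots$ as the edges. The resulting multigraph is simple with probability bounded away from zero as $n \to \infty$, and conditioned on this event it is distributed as $G_{n,d}$~\cite{wormald}. So passing to $G_{n,d}$ increases the expectation of a nonnegative variable by at most a constant factor.

\begin{lemma}
\label{lem:sparse}
Fix $r$. The expected number of cycles of length at most $r$ in $G_{n,d}$ is $O(1)$. With high probability, no subgraph on at most $r$ vertices has more edges than vertices.
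\end{lemma}

\begin{proof}
A fixed graph with $v$ vertices and $e$ edges can be placed on the vertex copies in $O(n^v)$ ways, and each placement occurs with probability $O(n^{-e})$. Its expected number of occurrences is thus $O(n^{v-e})$, and there are finitely many graphs to consider.
\end{proof}

\subsection{The Lov\'asz $\vartheta$ function}

A \emph{correlation matrix} is a positive semidefinite matrix with $1$s on the diagonal, or equivalently the Gram matrix of a family of unit vectors. A \emph{$\rho$-coloring} of $G$ is a correlation matrix $P$, indexed by the vertices, with $P_{ij} = -\rho$ on every edge. We use the standard description of the Lov\'asz function as the strict vector chromatic number~\cite{kms},
\begin{equation}
\label{eq:theta}
\vartheta(\overline{G}) = \inf \big\{ 1 + 1/\rho \;:\; \rho > 0 \text{ and $G$ has a $\rho$-coloring} \big\} \, .
\end{equation}
By taking a convex combination with the identity matrix $I$, we can turn a $\rho$-coloring into a $\rho'$-coloring for any $0 < \rho' < \rho$. Zero entries remain zero when we do so.

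\subsection{Upper and lower bounds}

The lower bound is Hoffman's argument~\cite{hoffman}, as in~\cite{bkm}. It requires the following estimate.

\begin{lemma}
\label{lem:lower}
Fix $\eps>0$. With high probability, every $n \times n$ correlation matrix $P$ satisfies
\[
\ip{A}{P} \ge -(2\sqrt{q}+\eps)\, n \, .
\]
\end{lemma}

\noindent
We prove this from scratch in Appendix~\ref{app:lower}. Alternatively, Friedman's theorem~\cite{friedman} gives $\lambda_{\min}(A) \ge -2\sqrt{q}-\eps$ with high probability (for $d=2$ this is trivial), and $\ip{A}{P} \ge \lambda_{\min}(A) \tr P$.

The upper bound is deterministic. It allows short cycles, provided that they are far apart.

\begin{theorem}
\label{thm:upper}
Let $d,m \ge 2$ be integers. Suppose that $G$ has maximum degree at most $d$, and that none of its subgraphs on at most $8m+4$ vertices has more edges than vertices. Then $G$ has a $\rho$-coloring with
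\[
\rho = \min\left\{ \frac12 ,\, \Big(1-\frac1m\Big) \frac{2\sqrt{q}}{d} \right\} \, .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A $\rho$-coloring $P$ of $G_{n,d}$ has $\ip{A}{P} = -\rho dn$. Lemma~\ref{lem:lower} therefore gives $1+1/\rho \ge 1 + d/(2\sqrt{q}+\eps)$, which is the lower bound since $\eps$ is arbitrary. By Lemma~\ref{lem:sparse}, for each fixed $m$ Theorem~\ref{thm:upper} applies to $G_{n,d}$ with high probability. Taking $m$ large in terms of $d$ and $\eps$ gives the upper bound.

If $k \ge 3$ and $k > \kappa_d$, we choose $\eps = k-\kappa_d$ to get $\vartheta(\overline{G_{n,d}}) \le k$. Both conditions hold if $k > \kappa_d+1$. They also hold if $d < d_{\mathrm{KS}}$, since then the integer $k$ exceeds $1+\sqrt{q} \ge \kappa_d \ge 2$.
\end{proof}

\section{Constructing a Vector Coloring by Restoring the Short Cycles}
\label{sec:construction}

This section proves Theorem~\ref{thm:upper}. Call a cycle \emph{short} if its length is at most $2m+2$, and let $Z$ be the set of vertices lying on short cycles. Form $G'$ from $G$ by deleting the edges of all short cycles, keeping every vertex. Distances below are measured in $G'$.

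The short cycles are vertex-disjoint, since the union of two that meet has more edges than vertices. Moreover,
\begin{equation}
\label{eq:far}
\dist(z,z') > 4m+1 \qquad \text{for all distinct } z,z' \in Z \, .
\end{equation}
Indeed, take a shortest path in $G'$ among those joining two distinct vertices of $Z$, and suppose its length is $\ell \le 4m+1$. Its interior avoids $Z$, so it adds $\ell$ edges and $\ell-1$ vertices to the one or two short cycles through its ends. The result has at most $8m+4$ vertices and more edges than vertices, a contradiction.

\medskip
\textbf{Coloring $G'$.}
Hang infinite trees from the vertices of degree less than $d$ so as to make $G'$ a $d$-regular graph. This creates no cycles and changes no distances. Following~\cite{bt}, give each original vertex $i$ a vector $v_i$, with one coordinate for each vertex $x$ of the enlarged graph:
\[
v_i(x) = \begin{cases} (-1/\sqrt{q})^{\dist(i,x)} & 1 \le \dist(i,x) \le m \\ 0 & \text{otherwise.} \end{cases}
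\]
As there are no short cycles, the vertices within distance $m$ of any edge induce a tree. So for $1 \le t \le m$ there are $dq^{t-1}$ vertices at distance $t$ from $i$. If $(i,j)$ is an edge of $G'$, the common support of $v_i$ and $v_j$ consists, for each $1 \le t \le m-1$, of the $2q^t$ vertices at distance $t$ from one endpoint and $t+1$ from the other. Thus
\[
\ip{v_i}{v_i} = \sum_{t=1}^m dq^{t-1} q^{-t} = \frac{md}{q} \, ,
\qquad
\ip{v_i}{v_j} = -\sum_{t=1}^{m-1} 2q^t q^{-t-1/2} = -\frac{2(m-1)}{\sqrt{q}} \, .
\]
The ratio of these is $-(1-1/m)\,2\sqrt{q}/d$. After normalizing the Gram matrix, and mixing it with $I$ if necessary, we have a $\rho$-coloring $P$ of $G'$ such that
\begin{equation}
\label{eq:local}
P_{ij} = 0 \qquad \text{whenever } \dist(i,j) > 2m \, .
\end{equation}
In particular, by~\eqref{eq:far}, the $Z \times Z$ block of $P$ is the identity.

\medskip
\textbf{Restoring the cycles.}
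Let $B$ be the adjacency matrix of the deleted edges, on the full vertex set. We claim that
\begin{equation}
\label{eq:restore}
Q = P - \rho \, PBP
\end{equation}
is a $\rho$-coloring of $G$. To check its entries, expand
\[
(PBP)_{ij} = \sum_{z \ne z' \in Z} P_{iz} B_{zz'} P_{z'j} \, .
\]
If $i=j$ or $(i,j)$ is an edge of $G'$, then by~\eqref{eq:local} a nonzero term would have $\dist(z,z') \le 2m+1+2m$, contrary to~\eqref{eq:far}. So $Q_{ij} = P_{ij}$ in these cases. If $(i,j)$ is a deleted edge, then $i,j \in Z$. Hence $P_{ij} = 0$ and $(PBP)_{ij} = B_{ij} = 1$, giving $Q_{ij} = -\rho$.

To check positivity, write $P = W^\T W$. The columns of $W$ indexed by $Z$ are orthonormal, and $B$ is the adjacency matrix of disjoint cycles on $Z$, so $\|WBW^\T\| = \|B\| \le 2$. Since $\rho \le 1/2$,
\[
Q = W^\T \big( I - \rho \, WBW^\T \big) W \succeq 0 \, .
\]
This proves Theorem~\ref{thm:upper}. \qed

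\medskip
Formula~\eqref{eq:restore} is ordinary Gaussian conditioning. In a Gaussian field with covariance $P$, the values on $Z$ are independent. We give them the covariance $I - \rho B$ instead, and keep the conditional law of the other values. No edge of $G'$ notices, because it is correlated with at most one vertex of $Z$.

The same argument settles what happens for $d \le 14$. In place of $-\rho B$ we may use $Y-I$, padded with zeros, where $Y$ is any $\rho$-coloring of the short cycles: this matrix also has zero diagonal and no eigenvalue below $-1$. An even cycle has a $1$-coloring. A cycle of odd length $g$ has a $\rho$-coloring exactly when $\rho \le \cos(\pi/g)$, since we can rotate a planar vector by $\pi - \pi/g$ at each step, and the least eigenvalue of the cycle is $-2\cos(\pi/g)$. So if $g$ is the length of the shortest odd cycle of $G_{n,d}$, with $g=\infty$ if there is none, then for every $d \ge 2$
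\[
\vartheta(\overline{G_{n,d}}) - \max\{ \kappa_d ,\, 1 + \sec(\pi/g) \} \to 0 \qquad \text{in probability.}
\]

\appendix

\section{Proof of Lemma~\ref{lem:lower} without Friedman's Theorem}
\label{app:lower}

Fix $0 < u < 1/\sqrt{q}$. Implied constants may depend on $d$ and $u$. Put
\[
h(\lambda) = \frac{1+qu^2+u\lambda}{1-u^2} \, , \qquad H = h(A) \, ,
\]
and for positive definite $\Sigma$ define
\[
\Phi(\Sigma) = \ln\det\Sigma - \ip{H}{\Sigma} + n - \frac{dn}{2}\ln(1-u^2) \, .
\]
A first moment calculation bounds $\Phi$ from above, and the local tree structure gives a matrix that attains the bound.

\begin{lemma}
\label{lem:moment}
With high probability, every positive definite correlation matrix $\Sigma$ satisfies
\[
\Phi(\Sigma) \le \frac{d}{1-u} \cdot \frac{\|\Sigma\|_F^2}{n} + O(\sqrt{n}\ln n) \, .
\]
\end{lemma}

\begin{lemma}
\label{lem:tree}
With high probability, there is a positive definite correlation matrix $C$ such that $\Phi(C) = o(n)$, $\ip{H}{C} = n + o(n)$, and $\|C\|_F^2 = O(n)$.
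\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix $0 < s \le 1/2$. Given any correlation matrix $P$, set $\Sigma = (1-s)C + sP$. Since $\Sigma \succeq (1-s)C$ and $\ln(1-s) + s \ge -s^2$,
\[
\Phi(\Sigma) \ge \Phi(C) + n\ln(1-s) + s\ip{H}{C} - s\ip{H}{P} \ge -s^2 n - s\ip{H}{P} - o(n) \, .
\]
On the other hand $\|\Sigma\|_F \le sn + O(\sqrt{n})$, so Lemma~\ref{lem:moment} gives $\Phi(\Sigma) \le O(s^2 n) + o(n)$. Hence $\ip{H}{P} \ge -O(sn) - o(n)$, uniformly in $P$. By the definition of $H$, this says
\[
\ip{A}{P}/n \ge -(1/u + qu) - O(s) - o(1) \, .
\]
Choose $u$ close enough to $1/\sqrt{q}$ that $1/u + qu < 2\sqrt{q} + \eps/2$, and then choose $s$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Define
\[
\psi(a,b) = \exp\left( -\frac{u^2a^2 + 2uab + u^2b^2}{2(1-u^2)} \right) = \exp\left( -\frac{u(a+b)^2}{4(1-u)} + \frac{u(a-b)^2}{4(1+u)} \right) \, ,
\]
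and for $x \in \R^n$ let
\[
L(x) = \prod_{\text{edges } (i,j)} \psi(x_i,x_j) = e^{-x^\T (H-I) x/2} \, ,
\qquad
M(x) = \Big( \frac{1}{n^2} \sum_{i,j} \psi(x_i,x_j) \Big)^{dn/2} \, .
\]
We first show that for some constant $c$ and all $x$, the average over $G = G_{n,d}$ satisfies
\begin{equation}
\label{eq:annealed}
\E_G \, L(x) \le M(x) \, e^{R(x)} \qquad \text{where} \qquad R(x) = c\sqrt{n}\,\big(\ln n + \|x\|_\infty^2\big) \, .
\end{equation}
It is enough to do this in the configuration model. If the list $i_1,\ldots,i_{dn}$ consisted of independent uniform vertices, the expectation of $L(x)$ would be exactly $M(x)$. We obtain the true law of $(x_{i_1},\ldots,x_{i_{dn}})$ from this independent one by conditioning each value $a$ to appear exactly its expected number of times, $n_a = d\,|\{i : x_i = a\}|$. These counts are the most likely ones, since counts $(t_a)$ have probability proportional to $\prod_a n_a^{t_a}/t_a!$, and each factor is maximized at $t_a = n_a$. If $x$ takes $\ell$ distinct values, there are at most $(dn+1)^\ell$ possible count vectors, so $\E L(x) \le (dn+1)^\ell M(x)$.

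For general $x \ne 0$, round each coordinate toward zero to a multiple of $\|x\|_\infty/\sqrt{n}$. The rounded vector has $\ell \le 2\sqrt{n}+1$. Each $\ln\psi(x_i,x_j)$ changes by $O(\|x\|_\infty^2/\sqrt{n})$, so $\ln L$ and $\ln M$ change by $O(\sqrt{n}\,\|x\|_\infty^2)$. This proves~\eqref{eq:annealed}.

Let $\varphi_\Sigma$ be the density of the Gaussian $N(0,\Sigma)$. By~\eqref{eq:annealed} and Markov's inequality, with probability at least $1-1/n$ the graph satisfies
\[
\int_{\R^n} \frac{L(x)}{M(x)} \, e^{-R(x)} \varphi_I(x) \dee x \le n \, .
\]
Fix such a graph. Let $\Sigma$ be any positive definite correlation matrix, and let $X \sim N(0,\Sigma)$. Writing the integral as an expectation over $X$ and applying Jensen's inequality,
\begin{equation}
\label{eq:jensen}
\ln n \ge \E \ln \frac{L(X) \, e^{-R(X)} \varphi_I(X)}{M(X) \, \varphi_\Sigma(X)}
= \frac{\ln\det\Sigma - \ip{H}{\Sigma} + n}{2} - \E\ln M(X) - \E R(X) \, .
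\end{equation}
Each $X_i$ is a standard Gaussian, so $\E\|X\|_\infty^2 \le 4\ln\sum_i \E\, e^{X_i^2/4} = 4\ln(\sqrt{2}\,n)$. Hence $\E R(X) = O(\sqrt{n}\ln n)$.

It remains to bound $\E \ln M(X)$. If $r = \Sigma_{ij}$, then $X_i+X_j$ and $X_i-X_j$ are independent with variances $2(1+r)$ and $2(1-r)$. The second formula for $\psi$ gives
\[
\E\,\psi(X_i,X_j) = \Big( 1 + \frac{u(1+r)}{1-u} \Big)^{-1/2} \Big( 1 - \frac{u(1-r)}{1+u} \Big)^{-1/2} = \frac{\sqrt{1-u^2}}{1+ur} \, .
\]
Now $1/(1+ur) \le 1 - ur + r^2/(1-u)$ for $|r| \le 1$, and $\sum_{i,j}\Sigma_{ij} \ge 0$ since $\Sigma \succeq 0$. Jensen's inequality and $\ln(1+t) \le t$ then give
\[
\E\ln M(X) \le \frac{dn}{2} \ln\Big( \frac{1}{n^2}\sum_{i,j} \frac{\sqrt{1-u^2}}{1+u\Sigma_{ij}} \Big)
\le \frac{dn}{4}\ln(1-u^2) + \frac{d \, \|\Sigma\|_F^2}{2(1-u)n} \, .
\]
Substituting into~\eqref{eq:jensen} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
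We begin with some classical facts about the infinite $d$-regular tree (see~\cite{mckay}), with proofs. Let $T$ be its adjacency operator, $o$ a root, and $\mu$ the spectral measure defined by $\int f \dee\mu = f(T)_{oo}$. Summing $2|x_ix_j| \le x_i^2/\sqrt{q} + \sqrt{q}\,x_j^2$ over all parents $i$ and their children $j$ shows that $\|T\| \le 2\sqrt{q}$. So on the spectrum of $T$ we have
\[
h \ge h_0 := h(-2\sqrt{q}) = \frac{(1-u\sqrt{q})^2}{1-u^2} > 0 \, .
\]
The vector $y_i = (-u)^{\dist(o,i)}$ on the tree is square-summable because $qu^2<1$. It satisfies $(Ty)_o = -du$, and $(Ty)_i = -(1/u+qu)\,y_i$ for $i \ne o$. Thus $h(T)y$ is the indicator of $o$, which gives $\int h^{-1} \dee\mu = y_o = 1$ and $\int \lambda h^{-1} \dee\mu = (Ty)_o = -du$. Consequently
\[
\frac{\partial}{\partial u} \int \ln h \dee\mu = \frac{1}{1-u^2}\Big( 2u + \int \frac{2qu+\lambda}{h} \dee\mu \Big) = \frac{du}{1-u^2} \, .
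\]
Since $h=1$ at $u=0$, it follows that $\int \ln h \dee\mu = -\frac{d}{2}\ln(1-u^2)$.

Next, for every continuous function $f$ on $[-d,d]$,
\begin{equation}
\label{eq:localconv}
\E \sum_i \Big| f(A)_{ii} - \int f \dee\mu \Big| = o(n) \, .
\end{equation}
If $f$ is a polynomial of degree $r$, counting closed walks shows that the $i$th term vanishes unless $i$ is within distance $r$ of a cycle of length at most $2r+1$. By Lemma~\ref{lem:sparse}, the expected number of such $i$ is bounded. The general case follows by uniform approximation.

Take $f = 1/\max\{h,h_0\}$, which equals $1/h$ on the support of $\mu$, and let $K = f(A)$. Whatever the spectrum of $A$, the eigenvalues of $K$ lie between two positive constants. So do its diagonal entries, and $\|K\|_F^2 = O(n)$. Apply~\eqref{eq:localconv} and Markov's inequality to $f$, $hf$, and $\ln f$. With high probability,
\[
\sum_i |K_{ii}-1| = o(n) \, , \qquad \ip{H}{K} = n + o(n) \, , \qquad \ln\det K = \frac{dn}{2}\ln(1-u^2) + o(n) \, .
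\]
Finally, normalize the diagonal by setting $C_{ij} = K_{ij}/\sqrt{K_{ii}K_{jj}}$. Then $\|C\|_F^2 = O(n)$, and $\ln\det K - \ln\det C = \sum_i \ln K_{ii} = o(n)$. Also $|C_{ij}-K_{ij}| = O(|K_{ii}-1| + |K_{jj}-1|)$, and each row of $H$ has $d+1$ nonzero entries, all bounded. Hence $\ip{H}{C} = \ip{H}{K} + o(n)$, and $C$ has the three required properties.
\end{proof}

\section{Proof of Corollary~\ref{cor:sos}}

We use the encoding and the pseudoexpectation of~\cite{bkm}. There is a variable $x_{i,c}$ for each vertex $i$ and group $c$, subject to $x_{i,c}^2 = x_{i,c}$ and $\sum_c x_{i,c} = 1$. A good partition requires $\sum_c x_{i,c}x_{j,c}$ to average $\tau/k$ over the edges $(i,j)$, and a coloring requires it to vanish on each edge. Write these constraints as $f_\ell = 0$. A degree-two refutation is an identity $\sum_\ell g_\ell f_\ell = 1+S$, where each $g_\ell f_\ell$ has degree at most two and $S$ is a sum of squares of affine functions.

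By Theorem~\ref{thm:upper} and Lemma~\ref{lem:sparse}, with high probability $G_{n,d}$ has a $\rho$-coloring $Q$ with $\rho = 1/(\kappa-1) = (1-\tau)/(k-1)$. Define a linear functional on polynomials of degree at most two by
\[
\pseudo[1] = 1 \, , \qquad \pseudo[x_{i,c}] = \frac1k \, , \qquad \pseudo[x_{i,c}\,x_{j,c'}] = \frac{1}{k^2} + Q_{ij}\Big( \frac{\delta_{cc'}}{k} - \frac{1}{k^2} \Big) \, .
\]
Its covariance matrix is a tensor product of two positive semidefinite matrices, so $\pseudo[S] \ge 0$. Directly from the definition, $\pseudo[x_{i,c}^2] = \pseudo[x_{i,c}]$, and $\pseudo[(\sum_c x_{i,c} - 1)\,g] = 0$ for every affine $g$. On every edge,
\[
\sum_c \pseudo[x_{i,c}\,x_{j,c}] = \frac{1-\rho(k-1)}{k} = \frac{\tau}{k} \, .
\]
Applying $\pseudo$ to a refutation would therefore give $0 \ge 1$. \qed

\end{document}
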